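# The Exact Last-Iterate Exponent of a Variable Step-Size Algorithm for Split Convex Minimization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Algorithms for split variational inclusions often let the step size vary arbitrarily in an interval $[a,b]$ while the resolvent parameter stays fixed. We determine the cost of this freedom for consistent split convex minimization problems in Hilbert spaces. We consider the algorithm of Ezeora and Izuchukwu with both objectives treated by proximal steps, no auxiliary projection, $0<a<b$ and $b\|A\|^2\le1$. For every nonincreasing sequence of anchoring weights of order $O(1/n)$, including the zero sequence, the worst-case objective error after $N$ steps is $N^{-\kappa+o(1)}$, where
$$\kappa=\frac{4}{3+\sqrt{b/a}}.$$
The lower bound uses only the step sizes $a$ and $b$, in spaces whose dimension grows with $N$. As an application, we show that the unanchored method with arbitrarily many outputs, each having its own step size, has exact exponent $2a/(a+b)$.

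*2020 Mathematics Subject Classification.* 47H05, 47J25, 65K05, 90C25.

*Keywords.* Split convex minimization problem; split variational inclusion problem; variable step size; last iterate; Halpern iteration.

## 1. Introduction

Let $H$ be a real Hilbert space and let $M:H\to(-\infty,+\infty]$ be proper, convex and lower semicontinuous. Then $\partial M$ is maximal monotone and its zeros are the minimizers of $M$. For $\lambda>0$, its resolvent is the proximal mapping
$$J_\lambda^{\partial M}=(I+\lambda\partial M)^{-1}=\operatorname{prox}_{\lambda M}.$$

Split problems ask for a point that solves one problem in a Hilbert space $H_1$ and whose image under a bounded linear operator $A:H_1\to H_2$ solves another. Censor and Elfving [8] introduced the split feasibility problem, for which Byrne [5] proposed the CQ algorithm. The model was extended to variational inequalities by Censor *et al.* [9], and to monotone inclusions by Moudafi [13] and Byrne *et al.* [6]. We study the Split Convex Minimization Problem (SCMP): find
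$$x^*\in\operatorname{argmin}M_1\quad\text{such that}\quad Ax^*\in\operatorname{argmin}M_2, \tag{1}$$
where $M_i:H_i\to(-\infty,+\infty]$ are proper, convex and lower semicontinuous. We always assume that (1) has a solution.

Following Tian and Jiang [17], Ezeora and Izuchukwu [11] allowed the step size to be any sequence in an interval $[a,b]$. They added a Halpern anchor $u$ to obtain strong convergence. When the smooth terms in [11, Theorem 4.2] are zero and the auxiliary constraint set is $H_1$, their algorithm reads
$$\begin{cases}u_n=(1-\beta_n)x_n+\beta_nu,\\ x_{n+1}=J_\lambda^{\partial M_1}\big(u_n-\gamma_nA^*(I-J_\lambda^{\partial M_2})Au_n\big),\quad n\ge1.\end{cases} \tag{2}$$
For $\beta_n=0$ and constant $\gamma_n$, this is the algorithm of [6]. After rescaling, we assume
$$\|A\|\le1,\qquad 0<a\le\gamma_n\le b\le1,\qquad 0\le\beta_n\le1 .$$

We measure the error by $E=f+h$, where
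$$f=\lambda(M_1-\min M_1),\qquad h(x)=\min_w\Big\{\lambda\big(M_2(w)-\min M_2\big)+\tfrac12\|Ax-w\|^2\Big\}.$$
Thus $E$ is nonnegative and vanishes exactly at the solutions of (1). It controls both objective gaps, the second at $J_\lambda^{\partial M_2}Ax$, and the squares of both resolvent residuals. Since $\nabla h=A^*(I-J_\lambda^{\partial M_2})A$, step $n$ of (2) is a proximal gradient step for $f+\gamma_nh$.

**Remark 1.1.** Suppose that $\beta_n=0$. If $\gamma_n$ is constant, then $E(x_N)=O(1/N)$ by [3]. The same holds if the proximal parameter of $M_1$ is proportional to $\gamma_n$, as in Moudafi and Thakur [14]. For arbitrary $\gamma_n\in[a,b]$, Lemma 2.1 below gives $\sum_nE(x_{n+1})<\infty$, so the best of the first $N$ iterates still has error $O(1/N)$. This gives no rate for the current iterate, because the function being decreased changes at every step.

No rate is given in [11], and we know of no earlier sharp rate for (2) with arbitrary steps in $[a,b]$. We prove that, for nonincreasing $\beta_n=O(1/n)$, the exact exponent is
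$$\kappa=\frac{4\sqrt a}{3\sqrt a+\sqrt b}. \tag{3}$$
Hence the uniform rate $O(1/N)$ fails whenever $a<b$, however small the steps are, and the usual anchor $\beta_n=1/(n+1)$ does not restore it. For example, $b=25a$ gives $\kappa=1/2$. Our examples are also instances of the general algorithm of [11, Theorem 4.2], so the lower bound applies to it. The upper bound is proved for (2).

The closest earlier work concerns last iterates of subgradient, stochastic and incremental methods [1, 7, 10, 12, 18, 19]. Exponents that depend on the step size occur for stochastic gradient descent [1]. Our upper bound uses the moving comparison point of Zamani and Glineur [19], with weights adapted to the sequence $\{\gamma_n\}$. Our lower bound follows the principle, familiar from performance estimation [16], of prescribing a trajectory and then interpolating a convex function. Its new ingredient is a step-size sequence whose frequency of oscillation increases repeatedly and is periodically reset.

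## 2. Preliminaries

We collect three lemmas. The first is standard.

**Lemma 2.1.** ([3, Lemma 2.3], [4, Lemma 3.5], [2, Corollary 18.17]) *Let $f$ be proper, convex and lower semicontinuous, and let $g$ be convex with $1$-Lipschitz gradient. Then $I-\nabla g$ is nonexpansive. Moreover, $x^+=\operatorname{prox}_f(x-\nabla g(x))$ satisfies*
$$2\big[(f+g)(x^+)-(f+g)(z)\big]\le\|x-z\|^2-\|x^+-z\|^2\qquad\forall z\in H.$$

We write $\zeta\in\partial_\varepsilon f(\xi)$ if $f\ge f(\xi)+\langle\zeta,\cdot-\xi\rangle-\varepsilon$.

**Lemma 2.2.** *Let $f$ and $g_1,\dots,g_N$ be as in Lemma 2.1, and let*
$$x_{n+1}=\operatorname{prox}_f(I-\nabla g_n)\big((1-\beta_n)x_n+\beta_nx_1\big).$$
*Suppose that $\xi_1=x_1$, $\zeta_n\in\partial_{\varepsilon_n}f(\xi_{n+1})$ and*
$$\big\|\xi_{n+1}+\zeta_n-(I-\nabla g_n)\big((1-\beta_n)\xi_n+\beta_n\xi_1\big)\big\|\le\eta_n .$$
*Then $\|x_{N+1}-\xi_{N+1}\|\le\sum_{n\le N}\eta_n+\big(2\sum_{n\le N}\varepsilon_n\big)^{1/2}$.*

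*Proof.* Let $p\in\partial f(x_{n+1})$ be the subgradient produced by the proximal step. Then $\langle p-\zeta_n,x_{n+1}-\xi_{n+1}\rangle\ge-\varepsilon_n$. Hence
$$\|x_{n+1}-\xi_{n+1}\|^2\le\|x_{n+1}+p-\xi_{n+1}-\zeta_n\|^2+2\varepsilon_n\le(\|x_n-\xi_n\|+\eta_n)^2+2\varepsilon_n,$$
and the result follows by induction. □

**Lemma 2.3.** *Let $0<D<W$, $0<\alpha<D/(2W-D)$ and $\varepsilon>0$. There is $D'\in(0,D)$ such that, for every $\theta<1$ sufficiently close to $1$, there are $\delta\in(0,1]$ and $C_0>0$ with the following property. Put $\mu=\theta^{-\alpha}$. For every $m$ and all positive sequences $\tau_l=\tau\theta^l$, $v_l=v\mu^l$, there are vectors $\Delta_1,\dots,\Delta_m$ and orthonormal vectors $e_1,\dots,e_m$ in a Euclidean space such that:*

*(i) $\langle\Delta_l,e_l\rangle=-\delta\sqrt{\tau_lv_l}$, and $\langle\Delta_l,e_i\rangle=0$ for $i\ne l$;*

*(ii) $\sum_{k<i\le l}\langle\Delta_l,\Delta_i\rangle\le\tau_l\big(Wv_k-(W-D')v_l\big)$ for $0\le k<l$;*

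*(iii) $\sum_{l<i\le k}\langle\Delta_l,\Delta_i\rangle\ge0$ for $l<k\le m$;*

*(iv) $\|\Delta_l\|^2\le\frac\varepsilon2\tau_lv_l$ and $\sum_i|\langle\Delta_l,\Delta_i\rangle|\le C_0\tau_lv_l$.*

*Proof.* The assumption on $\alpha$ gives $\alpha<1$, $2D>4W\alpha/(1+\alpha)$ and $D>W\alpha$. Choose $D'<D$ and $q\in(0,1)$ with
$$D'(1+q)>\frac{4W\alpha}{1+\alpha},\qquad D'q>W\alpha,\qquad D'(1-q)\le\frac\varepsilon2 . \tag{4}$$
Take $\theta$ so close to $1$ that $q\mu<1$. Define a symmetric matrix by
$$\Gamma_{li}=\tau_l\big[D'(1-q)q^{l-i}v_l-W(v_i-v_{i-1})\big],\qquad i\le l .$$
Then
$$\frac{\Gamma_{li}}{\sqrt{\tau_lv_l\tau_iv_i}}=D'(1-q)r_1^{|l-i|}-W(1-\mu^{-1})r_2^{|l-i|},$$
where $r_1=q\sqrt{\theta\mu}<r_2=\theta^{(1+\alpha)/2}<1$. This Toeplitz matrix has symbol
$$D'(1-q)\mathcal P_{r_1}(t)-W(1-\mu^{-1})\mathcal P_{r_2}(t),\qquad \mathcal P_r(t)=\frac{1-r^2}{1-2r\cos t+r^2}.$$
The ratio $\mathcal P_r(t)/\mathcal P_r(0)$ is nonincreasing in $r$. So the symbol is positive everywhere if it is positive at $t=0$. As $\theta\to1$, its value at $0$ tends to $D'(1+q)-4W\alpha/(1+\alpha)>0$.

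For $\theta$ close to $1$, the symbol is therefore at least some $\delta^2\in(0,1]$. Thus $\Gamma-\delta^2\operatorname{diag}(\tau_lv_l)$ is the Gram matrix of some vectors $\Delta_l^0$. Put $\Delta_l=\Delta_l^0-\delta\sqrt{\tau_lv_l}\,e_l$, with new orthonormal directions $e_l$. These vectors have Gram matrix $\Gamma$ and satisfy (i). Summing the definition of $\Gamma_{li}$ gives (ii). Finally,
$$\Gamma_{l+d,l}=\tau_lv_l\,\theta^d\big[D'(1-q)(q\mu)^d-W(1-\mu^{-1})\big].$$
The bracket decreases in $d$. As $\theta\to1$, the sum of $\Gamma_{l+d,l}/(\tau_lv_l)$ over all $d\ge1$ tends to $D'q-W\alpha>0$. Hence all partial sums are nonnegative, which is (iii). The two formulas for $\Gamma$ also give (iv). □

## 3. Main Results

We begin with a weighted estimate. It is stated for several smooth functions, since Section 4 needs that form.

**Proposition 3.1.** *Let $f=h_0,h_1,\dots,h_r$ be nonnegative, convex, lower semicontinuous functions vanishing at $x^*$. Let $\gamma_{n,i}>0$ and $\gamma_{n,0}=1$. Assume that each $g_n=\sum_{i\ge1}\gamma_{n,i}h_i$ has a $1$-Lipschitz gradient. Put*
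$$u_n=(1-\beta_n)x_n+\beta_nu,\qquad x_{n+1}=\operatorname{prox}_f(u_n-\nabla g_n(u_n)),\qquad\Phi_n=f+g_n,$$
*and let $\|x_1-x^*\|,\|u-x^*\|\le R$. If $0<w_1\le\dots\le w_N=1$ satisfy*
$$(w_{k+1}-w_k)\sum_{n=k+1}^Nw_n\gamma_{n,i}\le w_k^2\gamma_{k,i}\qquad(1\le k<N,\ 0\le i\le r), \tag{5}$$
*then*
$$\Phi_N(x_{N+1})\le\frac{R^2}2\Big(w_1+\sum_{n=1}^Nw_n\beta_n\Big)^2 .$$

*Proof.* Set $w_{N+1}=1$ and $z_1=x^*$, and define
$$z_n'=(1-\beta_n)z_n+\beta_nx^*,\qquad w_{n+1}z_{n+1}=w_nz_n'+(w_{n+1}-w_n)x_{n+1}.$$
By convexity, $w_nh_i(z_n')\le\sum_{k<n}(w_{k+1}-w_k)h_i(x_{k+1})$. Exchanging sums and using (5), we obtain for every $j\le N$
$$S_j:=\sum_{n\le j}w_n^2\big[\Phi_n(x_{n+1})-\Phi_n(z_n')\big]\ge w_j^2\Phi_j(x_{j+1})\ge0 .$$
Let $d_n=w_n\|x_n-z_n\|$ and $b_n=w_n\beta_nR$. Then $d_{n+1}=w_n\|x_{n+1}-z_n'\|$ and $w_n\|u_n-z_n'\|\le d_n+b_n$. Apply Lemma 2.1 with $z=z_n'$, multiply by $w_n^2$ and sum. This gives
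$$d_{j+1}^2+2S_j\le d_1^2+\sum_{n\le j}(2d_nb_n+b_n^2).$$
Since $S_j\ge0$, induction shows that the right-hand side is at most $(d_1+\sum_{n\le j}b_n)^2$. Now take $j=N$. □

**Theorem 3.2.** *Let $x^*$ solve (1), and let $\{x_n\}$ be generated by (2), where $\|A\|\le1$, $\gamma_n\in[a,b]\subset(0,1]$ and $\beta_n\in[0,1]$. Put $R=\max\{\|x_1-x^*\|,\|u-x^*\|\}$. Then, with $\kappa$ given by (3),*
$$E(x_{N+1})\le C R^2\Big(\frac1N+\max_{N/2<n\le N}\beta_n\Big)^{\kappa}\qquad(N\ge1),$$
*where $C$ depends only on $a$ and $b$.*

*Proof.* Write $U_k=\sum_{n=k}^Nw_n$ and $\Gamma_k=U_k^{-1}\sum_{n=k}^Nw_n\gamma_n\in[a,b]$. Starting from $w_N=1$, let $w_k$ be the positive root of
$$w_{k+1}-w_k=\frac{w_k^2}{U_{k+1}}\min\Big\{1,\frac{\gamma_k}{\Gamma_{k+1}}\Big\}.$$
Then (5) holds for the two functions $f$ and $h$. With $t_k=w_k/U_{k+1}\le1/(N-k)$, we have
$$\frac{w_{k+1}}{w_k}=1+t_k\min\Big\{1,\frac{\gamma_k}{\Gamma_{k+1}}\Big\},\qquad\frac{U_k}{U_{k+1}}=1+t_k,\qquad\Gamma_k-\Gamma_{k+1}=\frac{t_k(\gamma_k-\Gamma_{k+1})}{1+t_k}. \tag{6}$$

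Let $\vartheta=2\sqrt a/(\sqrt a+\sqrt b)$. Let $\Psi'(s)=(1-a/s)/(b-a)$, with $\Psi=0$ if $a=b$. For $s\in[a,b]$, the concave function $\gamma\mapsto\min\{1,\gamma/s\}$ lies above its chord on $[a,b]$. Also $(s-a)(b-s)/s\le(\sqrt b-\sqrt a)^2$. Therefore
$$\min\{1,\gamma/s\}\ge\vartheta+\Psi'(s)(\gamma-s)\qquad\forall\gamma,s\in[a,b]. \tag{7}$$
From (6), (7) and Taylor's formula,
$$\log\frac{w_{k+1}}{w_k}\ge\vartheta\log\frac{U_k}{U_{k+1}}+\Psi(\Gamma_k)-\Psi(\Gamma_{k+1})-Ct_k^2 .$$
Summation gives $w_k\le CU_k^{-\vartheta}$. Since $U_k\ge(N-k+1)w_k$ and $\vartheta/(1+\vartheta)=\kappa/2$, we obtain
$$w_k\le C(N-k+1)^{-\kappa/2}.$$

By Lemma 2.1, $\|x_n-x^*\|\le R$ for all $n$. We may thus apply Proposition 3.1 to the last $j\le\lceil N/2\rceil$ steps only. With $\beta=\max_{N/2<n\le N}\beta_n$, this yields
$$aE(x_{N+1})\le CR^2j^{-\kappa}(1+\beta j)^2 .$$
Take $j=\min\{\lceil N/2\rceil,\lceil1/\beta\rceil\}$, where $1/0=\infty$. □

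We now show that the exponent cannot be improved.

**Theorem 3.3.** *Let $0<a<b\le1$, $\lambda>0$ and $\kappa'>\kappa$. Let $\{\beta_n\}\subset[0,1]$ be nonincreasing with $B=\sup_nn\beta_n<\infty$. Let $\gamma_1,\dots,\gamma_{n_0}\in[a,b]$ be prescribed, where $n_0\ge0$. For every sufficiently large $N$ there exist*

- *a Euclidean space $H$ and a unit vector $x_1=u\in H$,*
- *polyhedral convex functions $M_1,M_2:H\to[0,\infty)$ vanishing at $0$,*
- *step sizes $\gamma_{n_0+1},\dots,\gamma_N\in\{a,b\}$,*

*such that algorithm (2) with $A=I$ satisfies $E(x_{N+1})\ge N^{-\kappa'}$.*

The idea is as follows. A coordinate that can follow the oscillation of $\gamma_n$ lowers the average of $f+\gamma_nh$, by carrying the error in $h$ when $\gamma_n=a$ and in $f$ when $\gamma_n=b$. Speeding up the oscillation removes this saving at the points visited earlier. Those points then look more expensive, and the iterates can climb along the path of Lemma 2.3. The frequency cannot increase indefinitely, so we reset it after every $m$ increases.

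*Proof.* We may take $\lambda=1$. Replacing $M_i$ by $t^2M_i(\cdot/t)$ and $x_1$ by $tx_1$ multiplies $E(x_{N+1})$ by $t^2$. So it suffices to bound $E(x_{N+1})/\|x_1\|^2$ from below. The prescribed steps are dealt with at the end.

**Step 1. Parameters.** Fix $\alpha>0$ with $1-\kappa'<\alpha<1-\kappa$. For $\pi\in(0,1)$ put
$$\bar\gamma=\pi a+(1-\pi)b,\qquad D=\pi(\bar\gamma-a)=(1-\pi)(b-\bar\gamma).$$
If $\bar\gamma=\sqrt{ab}$, then $D/(2\bar\gamma-D)=1-\kappa$. We can therefore fix a rational $\pi$ and $\varepsilon>0$ such that, with $W=\bar\gamma+\varepsilon$,
$$\alpha<\frac D{2W-D},\qquad a+2\varepsilon<W .$$
Note that
$$W-D=\pi(a+\varepsilon)+(1-\pi)W. \tag{8}$$
Fix $D',\theta,\mu,\delta$ as in Lemma 2.3, with $(a+2\varepsilon)\mu<W$. Constants in $O(\cdot)$ depend only on these data and on $B$.

Four further parameters, all independent of $N$, are chosen in this order:

- a small $\nu>0$;
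- an integer $m$ with $\varepsilon\mu^m\ge2W$ and
$$\alpha':=\frac{\alpha m\log(1/\theta)}{m\log(1/\theta)+3\log(1/\nu)}>1-\kappa';$$
- a large integer $K$ with $\pi K\in\mathbb N$;
- a large number $\tau_*$.

Let $s_1=0$ and $s_{n+1}=(1-\beta_n)s_n+1$. By induction, $\beta_ns_n\le1$ and $s_{n+1}\ge n/(1+B)$. In particular, $0\le s_{n+1}-s_n\le1$. Put
$$\tau_0=\frac{s_{N+1}}\nu,\qquad\tau_l=\tau_0\theta^l\nu^{3\lceil l/m\rceil},\qquad v_l=\mu^l,\qquad R_l=\sqrt{\tau_lv_l}.$$
Let $L$ be the largest multiple of $m$ with $\tau_L\ge\tau_*$. Since $\tau_0\asymp N$,
$$v_L\ge cN^{\alpha'} \tag{9}$$
with $c>0$ independent of $N$.

We call $l\in\{0,\dots,L\}$ a *cell* and $\lceil l/m\rceil$ its *block*. For $l\ge1$, let $l'=m(\lceil l/m\rceil-1)$ be the last cell of the preceding block.

When working in cell $l$, we call a term *negligible* if it is bounded in absolute value by $O(\nu)v_l+C_mv_l/K$, where $C_m$ does not depend on $K$, $\tau_*$ or $N$. We write $\preceq$ and $\approx$ for inequality and equality up to negligible terms.

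Points of $H$ will be written $(z,y)$, with a slow part $z$ and a fast part $y$.

**Step 2. The slow path.** Apply Lemma 2.3 to each block of $m$ cells, in mutually orthogonal spaces. This gives $\Delta_l$ and $e_l$ for $1\le l\le L$. Add new orthonormal directions $e_0$, $e_l^a$, $e_l^b$, and put
$$\hat e_l=\frac{e_l}{\delta R_l},\qquad\hat e_l^a=\frac{e_l^a}{\nu^2R_l},\qquad\hat e_l^b=\frac{e_l^b}{\nu R_l}.$$

We divide the $N$ steps into consecutive *segments*. Cell $0$ consists of an exit only. Every other cell consists of the following three segments, in this order.

| Segment | Nominal duration | $\gamma_n$ | Vector $G$ |
|---|---|---|---|
| entry | $\nu^3\tau_l$ | $a$ | $2Wv_l(\hat e_{l-1}^b-\hat e_l)-\nu v_l\hat e_l^a$ |
| oscillation | $\tau_l$ | see Step 3 | $G_l:=\Delta_l/\tau_l+2Wv_{l'}\hat e_{l'}^b$ |
| exit | $\nu\tau_l$ | $b$ | $2Wv_l\hat e_l-\nu v_l\hat e_l^b$ |

For $l\ge1$, round each duration down to a multiple of $K^{2m}$. For large $\tau_*$ this changes it by a factor $1+O(\nu)$. These segments use $O(\nu^2)N$ steps in total, and the exit of cell $0$ takes all the other steps.

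Let $z_1=\delta R_0e_0$. For a step $n$ in a segment with vector $G$, put
$$z_{n+1}=z_n-\beta_n(z_n-z_1)-G-\rho_n, \tag{10}$$
where $-\rho_n$ is the component of $\beta_n(z_n-z_1)$ orthogonal to $G$.

In cell $0$ we have $z_n=z_1-s_nG$ and $\rho_n=0$. In later cells, $\beta_n=O(1/(\nu R_0^2))$ and $\|G\|\ge\delta\nu^{-3/2}/R_0$. The sum over all segments of the nominal duration times $\|G\|$ is $O(\nu)R_0$. Induction therefore gives, after cell $0$,
$$\|z_n-z_1\|=O(\nu)R_0,\qquad\|\rho_n\|=O(1/R_0),\qquad z_{n+1}-z_n=-(1+O(\nu))G .$$
Thus $z_n$ moves monotonically along a polygon. The displacement on every segment is $-(1+O(\nu))G$ times its nominal duration.

Denote the entry, oscillation and exit of cell $l$ on this polygon by $[P_l,Q_l]$, $[Q_l,Z_l]$ and $[Z_l,P_{l+1}]$. So $Z_0=z_1$. We also count $Q_0=0$ as a vertex preceding all the others. The following facts hold.

**(S1)** The functionals $\langle\hat e_l^a,\cdot\rangle$, $\langle\hat e_l,\cdot\rangle$, $\langle\hat e_l^b,\cdot\rangle$ correspond to $[P_l,Q_l]$, $[Q_l,Z_l]$, $[Z_l,P_{l+1}]$, respectively. Each is $O(\nu)$ at all vertices up to the start of its interval, and $1+O(\nu)$ at all vertices from its end onward.

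Indeed, the table shows that its own interval changes it by $1+O(\nu)$, and that all the other segments together change it by $O(\nu)$. Here we use $R_l\le R_{l-1}$ and $\sum_{l'<k\le l'+m}\tau_k=O(\nu^3)\tau_{l'}$.

**(S2)** For every vertex $Z$ and every step $n$, we have $\langle\rho_n,Z-z_{n+1}\rangle\le O(\nu)$.

For $Z\ne Q_0$ this follows from the norm bounds above. For $Z=Q_0$, note in addition that $\langle\rho_n,z_1\rangle\ge0$. This holds because, after cell $0$, $G\perp e_0$ and $\langle z_n-z_1,e_0\rangle\le0$.

**(S3)** Let $\sigma_l$ be the continuous function along the path of cell $l$ that vanishes at $P_{l+1}$ and is affine on each segment, with linear part $\langle G,\cdot\rangle$. Then $0\le\sigma_l\le\varepsilon v_l$ and $\sigma_l(Z_l)\approx0$.

Indeed, $\sigma_l$ decreases by $O(\nu)v_l$ on the entry and on the exit. By Lemma 2.3(iv), it decreases by at most $(\varepsilon/2+O(\nu))v_l$ on the oscillation.

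**(S4)** For $l\ge1$ and a vertex $Z$,
$$\langle G_l,Z-Z_l\rangle\preceq\begin{cases}0,&Z\text{ after }Z_l,\\ Wv_k-(W-D')v_l,&Z\text{ from }P_{l'+1}\text{ to }P_l\text{, an end of a segment of cell }k,\\ -(W-D')v_l,&Z\text{ up to }Z_{l'}.\end{cases}$$

To see this, apply Lemma 2.3(ii) and (iii) to the term $\Delta_l/\tau_l$. The factors $1+O(\nu)$ have negligible effect by Lemma 2.3(iv), and so do the entries and exits by Lemma 2.3(i). By (S1), the second term of $G_l$ contributes $-2Wv_{l'}$ in the last case and $0$ in the others, up to negligible terms.

**Step 3. The fast variables.** The coordinates of $y$ are indexed by $i=(j,r)$, where $1\le j\le L/m$ is a block and $0\le r\le m$. Put
$$t_r=K^{2(m-r)+1},\qquad c_{(j,r)}^2=\frac{v_{(j-1)m+r}}{Dt_r},\qquad M_2(z,y)=M_2(y)=\sum_ic_i|y_i| .$$
Then $\partial h/\partial y_i$ equals $c_i$ if $y_i\ge c_i$, and $0$ if $y_i=0$.

In a cell of block $j$, call the coordinates of blocks $1,\dots,j+1$ *active*. The *rest state* has $y_i=c_i$ for active $i$, and $y_i=0$ otherwise. Each step $n$ in cell $l=l'+r$ of block $j$ has an initial state $y_n^-$ and a final state $y_n^+$, defined as follows.

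- In the exit, both are the rest state. This includes cell $0$.
- The oscillation starts at the rest state and has period $Kt_r$. In each period, $\gamma_n=a$ for $\pi Kt_r$ steps, and then $\gamma_n=b$ for $(1-\pi)Kt_r$ steps. A coordinate that *moves* changes by $(\bar\gamma-\gamma_n)c_i$. The coordinates $(j,0),\dots,(j,r-1)$ move at every step. The coordinate $(j,r)$ moves only in the first $\pi t_r$ steps with $\gamma_n=a$ and the first $(1-\pi)t_r$ steps with $\gamma_n=b$. No other coordinate moves, so each period ends at the rest state.
- In the entry, both states equal the rest state with the coordinate $(j,0)$ increased. The increase is chosen so that $M_2$ equals its maximum over the oscillation of this cell.

During the oscillation, $c_{(j,r)}y_{(j,r)}$ rises and falls by exactly $v_l$. For each slower coordinate, $c_iy_i$ varies by at most $v_l/K$. Hence, in every state of cell $l$, the terms of $M_2(y)$ have a negligible sum, apart from at most one *exceptional* term $\preceq v_l$. That term belongs to $(j,r)$ in the oscillation and to $(j,0)$ in the entry. In particular,
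$$\varphi_l(y):=Wv_l-\bar\gamma M_2(y)\ge\varepsilon v_l/2$$
at all states of cell $l$.

Let $p_n=y_n^--y_n^+-\gamma_n\nabla h(y_n^-)$. Its coordinates are $-\tilde\gamma_{n,i}c_i$, where
$$\tilde\gamma_{n,i}=\begin{cases}\bar\gamma,&i\text{ moves in step }n,\\ \gamma_n,&i\text{ is active and does not move},\\ 0,&i\text{ is inactive}.\end{cases}$$
Put
$$\psi_n(y)=\varphi_l(y_n^+)+\langle p_n,y-y_n^+\rangle,\qquad\omega_n=\psi_n(0).$$
We have $\omega_n\approx(a+\varepsilon)v_l$ in the entry, and in those steps of the oscillation where $\gamma_n=a$ and $(j,r)$ does not move. In all other steps, $\omega_n\approx Wv_l$. By (8), the mean of $\omega_n$ over a period of the oscillation is
$$\bar\omega\approx(W-D)v_l. \tag{11}$$

Let $n$ be a step of cell $l$ and $y$ a state of cell $k$. Then
$$\psi_n(y)-\varphi_k(y)=\omega_n-Wv_k+\sum_i(\bar\gamma-\tilde\gamma_{n,i})c_iy_i. \tag{12}$$
We need four estimates.

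**(F1)** We have $\psi_n(y)\le\omega_n$, since $p_n\le0$ and $y\ge0$ coordinatewise.

**(F2)** If $k>l$, then
$$\psi_n(y)-\varphi_k(y)\preceq\begin{cases}\omega_n-(a+\varepsilon)\mu v_l,&\gamma_n=a,\\ \omega_n-W\mu v_l,&\gamma_n=b.\end{cases}$$
If $k$ lies in the same or the next block, its exceptional coordinate is active in step $n$, and (12) applies. Otherwise, use (F1) and $\varphi_k(y)\ge\varepsilon v_k/2\ge W\mu v_l$.

**(F3)** We have $\psi_n(y)-\varphi_k(y)\preceq\omega_n-Wv_k$ in each of two situations. The first is that $y$ is the rest state of a cell $k\le l$. The second is that $n$ belongs to an oscillation and $y$ to an earlier segment of the same block.

In the first situation there is no exceptional coordinate. In the second, an exceptional coordinate moves in step $n$, so it contributes nothing to (12).

**(F4)** If $k=l$, then $\psi_n(y)\le\varphi_l(y)$ exactly.

The difference is $\sum_i(\bar\gamma-\tilde\gamma_{n,i})c_i(y_i-y_{n,i}^+)$. In the oscillation only $(j,r)$ can contribute, and only when it does not move. It is then at its maximum if $\gamma_n=a$, and at its minimum if $\gamma_n=b$. In the entry and the exit, the difference is $(\bar\gamma-\gamma_n)(M_2(y)-M_2(y_n^+))$. Here $M_2(y_n^+)$ is maximal over the cell in the entry and minimal in the exit.

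**Step 4. The interpolation inequalities.** In entries and exits, put $\chi_n=0$. In the oscillation of cell $l$, put
$$\omega_n'=\begin{cases}\omega_n-(a+\varepsilon)\mu v_l,&\gamma_n=a,\\ \omega_n-Wv_l,&\gamma_n=b,\end{cases}\qquad\chi_n=(\omega_n-\bar\omega)\hat e_l^a-(\omega_n'-\bar\omega')\hat e_l^b,$$
where $\bar\omega'$ is the mean of $\omega_n'$ over a period. Then $\chi_n\perp G_l$, and $\chi_n$ is periodic with mean zero. By (8) and (11),
$$\bar\omega'\approx-\pi(a+\varepsilon)(\mu-1)v_l. \tag{13}$$
For a step $n$ of cell $l$, define the affine function
$$\Lambda_n(z,y)=\sigma_l(z_{n+1})+\langle G+\rho_n+\chi_n,\,z-z_{n+1}\rangle+\psi_n(y).$$

We claim that $\Lambda_n(0,0)\le0$, and that
$$\Lambda_n(z,y)\le\sigma_k(z)+\varphi_k(y) \tag{14}$$
whenever $z$ lies on a segment of cell $k$ and $y$ is a state of that segment.

Both sides of (14) are affine in $z$ along the segment, so we may assume that $z$ is one of its ends. Since $\rho_n,\chi_n\perp G$, we have $\Lambda_n=\sigma_l+\psi_n$ on the segment containing step $n$. Thus (F4) settles the case where $k=l$ and $z$ is an end of that segment.

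In the remaining cases we disregard $\rho_n$, by (S2). It suffices to bound either $\Lambda_n$ or $\Lambda_n-\varphi_k$ by a negative multiple of $v_l$, up to negligible terms. The origin is included as the vertex $Q_0$ with $y=0$.

*Case 1. Step $n$ belongs to an exit.* At vertices up to $Q_l$, (S1) and (F1) give
$$\Lambda_n\preceq-2Wv_l+Wv_l.$$
In all remaining instances $k>l$ and $z$ is $P_{l+1}$ or a later vertex. Then (S1) and (F2) give
$$\Lambda_n-\varphi_k\preceq-W(\mu-1)v_l .$$

*Case 2. Step $n$ belongs to an entry.* At vertices up to $Z_{l-1}$ and from $Z_l$ onward, (S1), (S3) and (F1) give
$$\Lambda_n\preceq(a+2\varepsilon-2W)v_l .$$
There remains $z=P_l$, regarded as the end of the exit of cell $l-1$. Here (S3) and (F3) give
$$\Lambda_n-\varphi_{l-1}\preceq(a+2\varepsilon-W/\mu)v_l .$$

*Case 3. Step $n$ belongs to an oscillation.* At vertices from $P_{l+1}$ onward, (S1) gives $\langle\chi_n,z-Z_l\rangle\approx\bar\omega'-\omega_n'$. By (F2), (F3) and $(a+\varepsilon)\mu<W$, we have $\psi_n-\varphi_k\preceq\omega_n'$. Hence (S3), (S4) and (13) give
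$$\Lambda_n-\varphi_k\preceq-\pi(a+\varepsilon)(\mu-1)v_l .$$
At vertices up to $P_l$, we have $\langle\chi_n,z-Z_l\rangle\approx\bar\omega-\omega_n$. From $P_{l'+1}$ to $P_l$, (S3), (S4), (F3) and (11) give
$$\Lambda_n-\varphi_k\preceq-(D-D')v_l .$$
Up to $Z_{l'}$, the same argument with (F1) in place of (F3) gives $\Lambda_n\preceq-(D-D')v_l$.

All these coefficients of $v_l$ are negative and were fixed before $\nu$, $m$ and $K$. The claim follows for small $\nu$ and large $K$.

**Step 5. Comparison with the algorithm.** From now on, $C$ denotes constants independent of $N$, $\tau_*$ and $n_0$. Put $X_1=0$, $X_{n+1}=X_n-\chi_n$, and
$$\xi_1=(z_1,y_1^-),\qquad\xi_{n+1}=(z_{n+1}+X_{n+1},\,y_n^+),\qquad\zeta_n=\nabla\Lambda_n,$$
$$\varepsilon_n=\|G+\rho_n+\chi_n\|^2+\|X_{n+1}\|^2 .$$
The vector $X_n$ returns to $0$ after every period. So in cell $l$ we have $\varepsilon_n\le Cv_l/\tau_l$. Cell $l$ has at most $C\tau_l$ steps, whence
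$$\sum_n\varepsilon_n\le C\sum_lv_l\le Cv_L .$$
Define
$$M_1=f=\max\Big\{0,\ \max_{n\le N}(\Lambda_n-\varepsilon_n)\Big\}.$$
Then $f\ge0$ and $f(0)=0$.

Let $V_s=\Lambda_s(z_{s+1},y_s^+)=\sigma_k(z_{s+1})+\varphi_k(y_s^+)>0$, where $k$ is the cell of step $s$. Replacing $z_{s+1}$ by $z_{s+1}+X_{s+1}$ changes $\Lambda_n$ by at most $(\varepsilon_n+\varepsilon_s)/2$. Thus (14) yields
$$f(\xi_{s+1})\le V_s+\varepsilon_s,\qquad\Lambda_s(\xi_{s+1})-\varepsilon_s\ge V_s-2\varepsilon_s .$$
Consequently, $\zeta_s\in\partial_{3\varepsilon_s}f(\xi_{s+1})$.

By (10) and the definition of $p_n$,
$$\xi_{n+1}+\zeta_n=(I-\gamma_n\nabla h)\big(z_n-\beta_n(z_n-z_1)+X_n,\ y_n^-\big).$$
Hence Lemma 2.2 applies with $x_1=u=\xi_1$. We may take $\eta_n=0$ in cell $0$, and afterwards
$$\eta_n=\|y_n^--y_{n-1}^+\|+\beta_n\big(\|X_n\|+\|y_{n-1}^+-y_1^-\|\big).$$
The first term is nonzero only at the start of a segment. All states of cell $l$ have norm at most $C\sqrt{v_l}$, and the sum of the $\beta_n$ after cell $0$ is at most $C$. Therefore $\sum_n\eta_n\le C\sqrt{v_L}$.

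Replacing the first $n_0$ step sizes by the prescribed ones adds at most $Cn_0$ to this sum. By (9), this is less than $\sqrt{v_L}$ for large $N$. We conclude that
$$\|x_{N+1}-\xi_{N+1}\|\le C\sqrt{v_L}. \tag{15}$$

Step $N$ belongs to an exit. Add to $\Lambda_N-\varepsilon_N$ the tangent function of $bh$ at $\xi_{N+1}$. The result is an affine minorant of $f+bh$. Its gradient is $(G+\rho_N,0)$, which has norm at most $C\sqrt{v_L/\tau_L}$. Its value at $\xi_{N+1}$ is at least $\varepsilon v_L/2-Cv_L/\tau_L$. By (15),
$$E(x_{N+1})\ge(f+bh)(x_{N+1})\ge\Big(\frac\varepsilon2-\frac C{\sqrt{\tau_*}}\Big)v_L\ge\frac\varepsilon4v_L,$$
provided $\tau_*$ is large. Finally, $\|x_1\|^2\le CN$. The theorem follows from (9) and $\alpha'>1-\kappa'$. □

Theorems 3.2 and 3.3 together determine the exponent.

**Corollary 3.4.** *Let $0<a<b\le1$, and let $\{\beta_n\}\subset[0,1]$ be nonincreasing with $\beta_n=O(1/n)$. Let $\mathcal E_N$ be the supremum of $E(x_{N+1})$ over all Hilbert spaces and all consistent problems (1) with $\|A\|\le1$, all step sizes in $[a,b]$, and all $x_1,u$ within distance $1$ of the same solution. Then*
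$$\lim_{N\to\infty}\frac{\log\mathcal E_N}{\log N}=-\frac4{3+\sqrt{b/a}} .$$

In infinite dimensions, a single problem exhibits this exponent.

**Corollary 3.5.** *Under the assumptions of Corollary 3.4, there are a consistent problem (1) in $\ell^2$ with $A=I$, a point $x_1=u$ and a sequence $\{\gamma_n\}\subset\{a,b\}$ such that*
$$\limsup_{N\to\infty}N^{\kappa'}E(x_{N+1})=\infty\qquad\forall\kappa'>\kappa .$$

*Proof.* Let $\kappa_j\downarrow\kappa$ and $N_0=0$. Apply Theorem 3.3 successively with exponent $\kappa_j$, with the $N_{j-1}$ steps already chosen as the prescribed steps, and with $N=N_j\ge2^{j^2}$. Rescale the $j$th example so that its initial point has norm $2^{-j}$.

Take the Hilbert direct sum of these examples and add their objectives. The resulting functions are convex, lower semicontinuous and nonnegative, and they vanish at $0$. Algorithm (2) acts on each summand separately, and the errors add. Thus $E(x_{N_j+1})\ge4^{-j}N_j^{-\kappa_j}$ for all $j$. □

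## 4. Application to Split Problems with Multiple Outputs

Split problems with several outputs were studied in [6, 15]. Their minimization form is to find
$$x^*\in\operatorname{argmin}M_0\quad\text{such that}\quad A_ix^*\in\operatorname{argmin}M_i,\quad i=1,\dots,r. \tag{16}$$
Here the $M_i$ are proper, convex and lower semicontinuous, and the linear operators $A_i$ satisfy $\sum_i\|A_ix\|^2\le\|x\|^2$. Giving each output its own step size $\gamma_{n,i}\in[a,b]\subset(0,1]$ leads to
$$x_{n+1}=J_\lambda^{\partial M_0}\Big(x_n-\sum_{i=1}^r\gamma_{n,i}A_i^*(I-J_\lambda^{\partial M_i})A_ix_n\Big). \tag{17}$$
Define $f$ from $M_0$ and $h_i$ from $(M_i,A_i)$ as in Section 1, and let $E=f+\sum_ih_i$.

**Theorem 4.1.** *If $x^*$ solves (16), then (17) satisfies, for every $r$ and $N$,*
$$E(x_{N+1})\le\frac{\|x_1-x^*\|^2}{2a}\,N^{-2a/(a+b)} .$$
*Conversely, let $a<b$ and $\kappa'>2a/(a+b)$. For every sufficiently large $N$ there is a finite-dimensional instance with $r=O(\log N)$, step sizes in $\{a,b\}$ and $\|x_1-x^*\|\le1$ for which $E(x_{N+1})\ge N^{-\kappa'}$.*

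*Proof.* Put $\vartheta=a/b$. In the notation of Theorem 3.2, define the weights by $w_N=1$ and $w_{k+1}-w_k=\vartheta w_k^2/U_{k+1}$. Then (5) holds, and
$$w_{k+1}/w_k=1+\vartheta t_k\ge(U_k/U_{k+1})^\vartheta .$$
Hence $w_1\le U_1^{-\vartheta}\le(Nw_1)^{-\vartheta}$, so $w_1^2\le N^{-2a/(a+b)}$. Proposition 3.1 gives the upper bound.

For the lower bound, take $\lambda=1$ and $\alpha>0$ with $1-\kappa'<\alpha<(b-a)/(b+a)$. Put $D=b-a$ and $W=b+\varepsilon$, with $\varepsilon$ so small that $a+\varepsilon<b$ and Lemma 2.3 applies. Let $\tau_l=N\theta^{l-1}$ and $v_l=\mu^l$. Let $L$ be maximal with $\tau_L\ge\tau_*$, and take $\Delta_1,\dots,\Delta_L$ from Lemma 2.3. Choose a small $\nu$, an integer $m$ with $\varepsilon\mu^m\ge W$, a large $K$ and a large $\tau_*$, in that order.

With a new unit direction $e$, put
$$Z_0=\sqrt{N/\nu}\,e,\qquad G_l=\Delta_l/\tau_l+2W\sqrt{\nu/N}\,e,\qquad Z_l=Z_{l-1}-\tau_lG_l .$$
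For $1\le i\le L$, let $A_i(z,y)=y_i$ and $M_i=c_i|\cdot|$, where $c_i^2=v_i/K$.

Stage $l$ lasts $\lfloor\tau_l\rfloor$ steps. It uses $\gamma_{n,l}=a$ and $\gamma_{n,i}=b$ for $i\ne l$. Let $y^l_l=v_l/c_l$, let $y^l_i=c_i$ for the other $i\le l+m$, and let $y_i^l=0$ for $i>l+m$. With the step sizes of stage $l$, define
$$p_l=-\sum_i\gamma_{n,i}\nabla h_i(y^l),\qquad\Lambda_l(z,y)=\varepsilon v_l+\langle G_l,z-Z_l\rangle+\langle p_l,y-y^l\rangle .$$

On $[Z_{k-1},Z_k]\times\{y^k\}$ we have $\Lambda_k\ge\varepsilon v_k$. On the same set, Lemma 2.3(ii) and (iii) give
$$\Lambda_l\preceq\begin{cases}\varepsilon v_k-(D-D')v_l,&k<l,\\ (a+\varepsilon-b)v_l,&l<k\le l+m,\\ (a+\varepsilon)v_l,&k>l+m.\end{cases}$$
They also give $\Lambda_l(0,0)\preceq-(D-D')v_l$. Hence $M_0=f=\max\{0,\Lambda_1,\dots,\Lambda_L\}$ vanishes at $0$ and equals $\Lambda_k$ on that set.

Apply Lemma 2.2 to the points $(Z_{l-1}-jG_l,y^l)$, $1\le j\le\lfloor\tau_l\rfloor$, with initial point $x_1=(Z_0,y^1)$ and the exact subgradients $(G_l,p_l)$. The only defects occur at the first step of each stage, and they are at most $C\sqrt{v_l}$. So the last iterate lies within $C\sqrt{v_L}$ of the last of these points.

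At that point, $f+\sum_i\gamma_{n,i}h_i$ has value at least $\varepsilon v_L$ and subgradient $(G_L,0)$, where $\|G_L\|\le C\sqrt{v_L/\tau_*}$. For large $\tau_*$, the final error is thus at least $\varepsilon v_L/2\ge cN^\alpha$, while $\|x_1\|^2\le CN$.

The run has at least $N$ steps, and by Lemma 2.1 the distance to $0$ never increases. Keeping only the last $N$ steps and rescaling completes the proof. □
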